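# Second order analysis at regular controls for elliptic optimal control problems with a maximal monotone nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives second order optimality conditions without gap for a quadratic tracking cost with a Tikhonov term, minimized over a polyhedric subset of $L^2(\Omega)$, $\Omega\subset\mathbb R^n$. The state equation is $-\Delta y+\phi(y)\ni u$, with $\phi$ a maximal monotone graph. The conditions hold at controls that we call regular. Where the gradient of the reference state $\bar y$ does not vanish, $\phi$ need only be locally bounded. At critical points, $\phi$ must be $C^2$ or, in the interior of $\Omega$, of class $C^\beta$ with $|\nabla\bar y|^{2\beta-4}$ sufficiently integrable. Where $\phi$ is not $C^2$, the reference control is assumed Hölder continuous and the target bounded. Globally, the reference control lies in $L^s(\Omega)$, $s>n/2$, and the target in $L^{\max(2,n/4)}(\Omega)$. Under these hypotheses we characterize quadratic growth in a full $L^2$ neighborhood, and we expand the value and the solutions when the target is perturbed. The exponent $n/4$ is optimal: for $C^2$ nonlinearities and $L^2$ targets, one norm suffices exactly up to dimension 8. At a nondegenerate critical point in dimension $n\le3$, our hypothesis reads $\beta>2-n/2$, and this is optimal too.

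**Key-words:** Optimal control, elliptic equations, maximal monotone graphs, second order optimality conditions, quadratic growth, sensitivity analysis, polyhedricity, two norms discrepancy.

**AMS subject classifications** 49K20, 49K40, 49J52, 35J61, 35B30.

## 1 Introduction

We study second order optimality conditions for a model problem. A quadratic cost is minimized over a closed convex set of controls, and the state solves a semilinear elliptic equation with a monotone nonlinearity $\phi$. For $\phi$ of class $C^2$ and a polyhedric feasible set, Bonnans [2, Theorems 2.3 and 2.4] proved that quadratic growth is equivalent to positivity of the Hessian on the critical cone. When $n>3$ his result involves two norms: growth is measured in $L^2$, but holds in a neighborhood in $L^s$, $s>n/2$. We weaken the smoothness hypothesis on $\phi$, and we determine when the second norm can be dropped.

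In section 2 we prove the same equivalence for a maximal monotone graph, at every control that is regular in the sense of Definition 2.1. The main hypothesis trades smoothness of $\phi$ against degeneracy of the reference state $\bar y$. Where $\nabla\bar y\ne0$, the graph may have a dense set of jumps or a Cantor part. Where $\phi$ is of class $C^\beta$, $0<\beta<2$, interior critical points are allowed if $|\nabla\bar y|^{2\beta-4}$ is integrable (to a higher power if $n\ge4$). In both cases we assume locally that the control is Hölder continuous and the target bounded. Where $\phi$ is $C^2$, no local condition is imposed.

The closest results known to us are those of Nhu [17] and Nhu and Sang [18], for continuous nonlinearities that are $C^2$ outside a finite set; see [10] for quasilinear equations. In [18] the second order form is explicit when $\nabla\bar y\neq0$ on the exceptional levels, and is an abstract curvature functional, in the spirit of [8], under a weaker hypothesis. That paper also allows more general operators and costs than we do. For non-Lipschitz nonlinearities, Christof [6] obtains first order conditions. For variational inequalities, sufficient second order conditions are given in [9, 14, 15]. Vexler [20] extends the theory in another direction, to nonmonotone equations. We know of no earlier explicit characterization of quadratic growth for a discontinuous, or merely Hölder continuous, function $\phi$.

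Our growth estimate holds in an $L^2$ neighborhood, and even for all feasible controls whose state is close to $\bar y$ in $L^1$. Results of this type are known for smooth equations and bounded controls [1, 4]. Here the feasible set may be unbounded and $\phi$ has no growth condition, a setting in which differentiability on $L^2$ is not available in general [5]. We need the reference control in $L^s$, as in [2], and the target in $L^{\max(2,n/4)}$.

The main step is a second order expansion of the cost. We write the adjoint state locally as a multiple of a derivative of $\bar y$, and use the multiplier identity of Rellich [19] and Pohozaev to eliminate $\phi''$. The factor is smoother than the two functions of which it is the quotient, an effect familiar from higher order boundary Harnack inequalities [11]. Integrals over level sets are handled by slicing, as in [7, 18], and the critical set by a Whitney decomposition. The passage from the expansion to optimality conditions uses polyhedricity [13, 16] and follows [2].

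Section 3 extends the sensitivity analysis of [2] to regular controls. Section 4 shows that the exponent $n/4$ cannot be lowered, nor, when $n\le 3$, the smoothness required at a nondegenerate critical point.

## 2 An optimal control problem with a monotone graph

Let $\Omega\subset\mathbb R^n$ be open and bounded, with $C^2$ boundary. Let $\phi$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ whose domain contains $0$. The *state equation* is
$$-\Delta y+\xi=u,\quad \xi\in\phi(y)\ \text{ a.e. in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2.1}$$
We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$. Integrals are taken with respect to Lebesgue measure unless another measure is displayed.

For $u\in L^r(\Omega)$, $2\le r<\infty$, equation (2.1) has a unique solution $y_u\in W^{2,r}(\Omega)\cap H^1_0(\Omega)$, with $\xi\in L^r(\Omega)$ [3]. If $v$ is the difference of two controls and $w$ the difference of their states, monotonicity and the maximum principle give
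$$\|\nabla w\|_2\le C\|v\|_{H^{-1}},\qquad |w|\le(-\Delta)^{-1}|v|.\tag{2.2}$$
Set $\kappa=1$ if $n\le3$ and $\kappa=n/4$ if $n\ge5$. If $n=4$, let $\kappa>1$ be as close to $1$ as we wish. By (2.2) and the inequalities of Sobolev and Hölder,
$$\int_\Omega |b|\,w^2\le C\|b\|_\kappa\|v\|_2^2\qquad\text{for all }b\in L^\kappa(\Omega).\tag{2.3}$$

Given $N>0$, a target $\tau\in L^2(\Omega)$ and a nonempty closed convex set $K\subset L^2(\Omega)$, the *optimal control problem* is
$$(P_\tau)\qquad \operatorname*{Min}_{u\in K}\ F(u,\tau):=\tfrac12\|y_u-\tau\|_2^2+\tfrac N2\|u\|_2^2 .$$
Its value is $\operatorname{val}(\tau)$ and its set of solutions is $S(P_\tau)$. By (2.2), weak convergence of controls in $L^2$ implies strong convergence of states in $H^1_0$. Hence $S(P_\tau)\neq\emptyset$.

We fix a target $\bar\tau$ and a control $\bar u$, with associated pair $(\bar y,\bar\xi)$, and write $F(u):=F(u,\bar\tau)$. By $C^\beta$ we mean $C^{0,\beta}$ if $0<\beta\le1$, and $C^{1,\beta-1}$ if $1<\beta<2$.

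**Definition 2.1** *The control $\bar u$ is regular (for $\bar\tau$) if $\bar u\in L^s(\Omega)$ for some $s\geq 2$ with $s>n/2$, if $\bar\tau\in L^{\max(2,n/4)}(\Omega)$, and if every $\omega_0\in\bar\Omega$ is of at least one of the following types.*

**(S)** *$\phi$ is a $C^2$ function near $\bar y(\omega_0)$.*

**(T)** *$\bar y(\omega_0)$ is interior to the domain of $\phi$; near $\omega_0$, $\bar u$ is Hölder continuous and $\bar\tau$ is bounded; and $\nabla\bar y(\omega_0)\ne0$.*

**(C)** *$\omega_0\in\Omega$; near $\omega_0$, $\bar u$ is Hölder continuous and $\bar\tau$ is bounded; and for some $\beta\in(0,2)$, $\phi$ is a $C^\beta$ function near $\bar y(\omega_0)$ and $|\nabla\bar y|^{2\beta-4}$ belongs to $L^\kappa$ near $\omega_0$.*

These conditions make sense. The state is continuous on $\bar\Omega$ because $s>n/2$. In case (T), $\Delta\bar y$ is bounded near $\omega_0$, so $\bar y$ is locally in $W^{2,r}$ for all $r<\infty$, hence $C^1$. In case (C), $\Delta\bar y$ is Hölder continuous near $\omega_0$, so $\bar y$ is $C^2$ there, and its critical points near $\omega_0$ form a null set. If $n=4$ we take $2\kappa\le s$, so that $\bar u\in L^{2\kappa}(\Omega)$ in all dimensions.

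In the rest of this section $\bar u$ is regular. For an arbitrary $u\in L^2(\Omega)$, with associated pair $(y,\xi)$, we put
$$v=u-\bar u,\qquad w=y-\bar y,\qquad\text{so that}\qquad \xi-\bar\xi=v+\Delta w .$$

### 2.1 Localization

A *monotone cube* is an open cube $U=U'\times I$, with $I$ directed along a unit vector $e$, such that $\bar y\in C^1(\bar U)$ and $\partial_e\bar y\ge m_0>0$ on $U$. If $U$ meets $\partial\Omega$, we use a $C^1$ extension of $\bar y$, and extend perturbations and test functions in $H_0^1(\Omega)$ by zero.

A function $h\in H^1(U)$ is continuous on almost every segment $\{\omega'\}\times I$, and
$$|h|_U^2:=\int_{U'}\sup_I|h|^2\,d\omega'\le |I|^{-1}\|h\|^2_{L^2(U)}+2\|h\|_{L^2(U)}\|\nabla h\|_{L^2(U)}.\tag{2.4}$$
In particular, weak convergence in $H^1(U)$ implies convergence for $|\cdot|_U$.

Let $\psi$ be either a bounded maximal monotone graph or a continuous function of bounded variation on $\mathbb R$. Let $V$ be its total variation and $\Psi$ a primitive. Define a measure on $U$ by
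$$\int_U h\,d\mu_\psi:=\int_{\mathbb R}\int_{U\cap\{\bar y=c\}}\frac{h}{|\nabla\bar y|}\,d\mathcal H^{n-1}d\psi(c)=\int_{U'}\int_{\bar y(\omega',I)}\frac h{\partial_e\bar y}(\omega_c)\,d\psi(c)\,d\omega',\tag{2.5}$$
where $\omega_c$ is the point of $\{\omega'\}\times I$ at which $\bar y=c$. Integration by parts on each segment gives
$$\partial_e(\psi(\bar y))=\partial_e\bar y\;\mu_\psi\quad\text{in the sense of distributions.}\tag{2.6}$$
For $g\in H^1(U)$, let $\eta[g]:=\psi(\bar y+g)-\psi(\bar y)$, where $\psi(\bar y+g)$ is any measurable selection; $\psi(\bar y)$ is single valued a.e. We also set
$$E[g]:=\Psi(\bar y+g)-\Psi(\bar y)-\psi(\bar y)g=\int_0^1g\,\eta[\theta g]\,d\theta .\tag{2.7}$$

**Lemma 2.1** (i) *For $g,h\in H^1(U)$,*
$$\int_U|\eta[g]\,h|+\int_U|gh|\,d|\mu_\psi|\le\frac{3V}{m_0}|g|_U|h|_U,\qquad \int_U|E[g]|\le\frac V{m_0}|g|_U^2 .$$
(ii) *Let $t_k\to0^+$, let $z_k\rightharpoonup z$ and $h_k\rightharpoonup h$ in $H^1(U)$, and let $\chi\in C_c(U)$. Then*
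$$\frac1{t_k}\int\chi h_k\,\eta[t_kz_k]\to\int\chi hz\,d\mu_\psi,\qquad\frac1{t_k^2}\int\chi E[t_kz_k]\to\frac12\int\chi z^2\,d\mu_\psi .$$
(iii) *For $a\in C^1_c(U)$ and $g\in H^1(U)$,*
$$\int a\,\partial_e\bar y\;g\,d\mu_\psi-\int a\,\partial_e\bar y\;\eta[g]=\int E[g]\,\partial_ea+\int a\,\eta[g]\,\partial_eg .$$

**Proof.** (i) On a segment, $|\eta[g](\omega)|$ is at most the $|d\psi|$-measure of $\{c:|c-\bar y(\omega)|\le\sup_I|g|\}$. Fubini's theorem gives $\int_I|\eta[g]|\le2Vm_0^{-1}\sup_I|g|$. Multiply by $\sup_I|h|$ and integrate over $U'$. The other bounds follow from (2.5) and (2.7).

(ii) It is enough to argue along subsequences. By (2.4), we may assume that $z_k\to z$ and $h_k\to h$ uniformly on almost every segment, with suprema dominated in $L^2(U')$. Fix such a segment and write
$$\eta[t_kz_k](\omega)=\int s_k(\omega,c)\,d\psi(c),\qquad |s_k|\le1 .$$
Here $s_k=\operatorname{sign}z_k(\omega)$ if $c$ lies strictly between $\bar y(\omega)$ and $\bar y(\omega)+t_kz_k(\omega)$, and $s_k=0$ outside the corresponding closed interval.

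For fixed $c\in\bar y(\omega',I)$, substitute $\bar y(\omega)=c-t_k\theta$ in $t_k^{-1}\int_I\chi h_ks_k$. The new integrand and its support in $\theta$ are bounded uniformly in $k$ and $c$. The factor $s_k$ tends to $\operatorname{sign}z(\omega_c)$ if $\theta$ is strictly between $0$ and $z(\omega_c)$, and to $0$ outside the closed interval. So the integral tends to $(\chi hz/\partial_e\bar y)(\omega_c)$. For other values of $c$ it obeys the same bound and eventually vanishes, since $\chi$ has compact support.

Dominated convergence in $c$, and then in $\omega'$, gives the first limit. The second follows from the first, (2.7) and (i).

(iii) By (2.6) and density, the first integral equals $-\int\psi(\bar y)\partial_e(ag)$. The gradient of a Sobolev function vanishes a.e. on each level set, so for any selection
$$\partial_e\big(\Psi(\bar y+g)-\Psi(\bar y)\big)=\eta[g]\,\partial_e\bar y+\psi(\bar y+g)\,\partial_eg .$$
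Therefore
$$-\int a\,\partial_e\bar y\,\eta[g]=\int(E[g]+\psi(\bar y)g)\,\partial_ea+\int a\,\psi(\bar y+g)\,\partial_eg.$$
Adding the two expressions gives the result. ∎

Cover $\bar\Omega$ by finitely many balls of type (S), monotone cubes of type (T), and balls of type (C) with closure in $\Omega$. Choose them, and $\delta\in(0,1)$, so small that two conditions hold. First, the local properties in Definition 2.1 hold near the closure of each set. Second, $\phi$ has the stated property on the closed $\delta$-neighborhood of the interval spanned by $\bar y$ on that set.

Take $M$ such that $|\phi|<M$ on the closed $\delta$-neighborhood of $\bar y(\bar\Omega)$. Let $\tilde\phi$ be the bounded maximal monotone graph obtained by truncating the values of $\phi$ at $\pm M$. The truncation $\tilde\xi$ of $\xi$ at $\pm M$ is a selection of $\tilde\phi(y)$.

We define a nonnegative measure $\mu$ on $\Omega$, which replaces $\phi'(\bar y)$. It equals $\phi'(\bar y)\,d\omega$ on the set of points of type (S), equals $\mu_{\tilde\phi}$ on each monotone cube, and has no mass elsewhere. These definitions are consistent by the coarea formula.

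Take a smooth partition of unity subordinate to the covering. We refine each of its functions $\chi$ attached to a ball $O$ of type (C). For noncritical $\omega\in\operatorname{supp}\chi$, set $r(\omega)=\varepsilon_0|\nabla\bar y(\omega)|$. Since $\nabla\bar y$ is Lipschitz on $O$, we can fix $\varepsilon_0>0$ such that $r(\omega)^2\le\delta$, the ball $B(\omega,4\sqrt n\,r(\omega))$ lies in $O$, and $|\nabla\bar y-\nabla\bar y(\omega)|\le\frac12|\nabla\bar y(\omega)|$ on that ball.

Vitali's lemma gives points $\omega_j$, with $r_j=r(\omega_j)$, such that the balls $B(\omega_j,r_j/10)$ are disjoint and the balls $B(\omega_j,r_j/2)$ cover the noncritical part of $\operatorname{supp}\chi$. Two intersecting balls $U_j^*:=B(\omega_j,4\sqrt n\,r_j)$ have comparable radii, so the $U_j^*$ have bounded overlap. Hence, off the critical set, $\chi=\sum\chi_j$ with
$$0\le\chi_j\in C_c^\infty(B(\omega_j,r_j)),\qquad|\nabla\chi_j|\le C/r_j .$$
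Let $U_j$ be a cube with center $\omega_j$, side $4r_j$, and an edge parallel to $\nabla\bar y(\omega_j)$. It is a monotone cube with $m_0\ge r_j/C$. We call it a *small cube*.

We now have a countable family $(\chi_j)$ whose sum is $1$ outside a set that is null for both Lebesgue measure and $\mu$. Each $\chi_j$ is attached to a ball of type (S) or to a monotone cube. For $J$ large, all indices $j>J$ refer to small cubes, and $r_j\to0$.

The exponent $\beta$ of a small cube takes finitely many values. Let $W\in L^\kappa(\Omega)$ be the sum of the functions $|\nabla\bar y|^{2\beta-4}1_O$ over the balls of type (C). Then
$$r_j^{2\beta-4}\le CW,\qquad 1+r_j^{2\beta-2}\le2r_j^{\beta-2}\le CW^{1/2}\qquad\text{on }U_j^*.\tag{2.8}$$
The functions $\Theta_J:=\sum_{j>J}1_{U_j^*}$ are uniformly bounded and tend to zero pointwise. Below, $C$ is independent of $u$ and $j$, and $\varepsilon_J$ denotes numbers, independent of $u$, that tend to zero as $J\to\infty$.

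The next lemma controls the set where the perturbation of the state is large. It is the reason why no second norm is needed. Set
$$G:=\{|w|>\delta\},\qquad\gamma:=(1+|w|+|\xi|)\,1_G .$$

**Lemma 2.2** *We have $\|\gamma\|_2\le C\|v\|_2$. If $b\in L^{2\kappa}(\Omega)$, then $\int|b|\gamma=o(\|v\|_2^2)$ as $\|v\|_2\to0$.*

**Proof.** Since $1_G\le\delta^{-2}w^2$, (2.3) gives
$$\|b1_G\|_2\le C\|b1_G\|_{2\kappa}\|v\|_2.\tag{2.9}$$
In particular $|G|\le C\|v\|_2^2$. The function $g=\xi-\tilde\xi\in L^2(\Omega)$ vanishes outside $G$. It is a selection, at $y$, of a monotone graph containing the origin, and for such selections $\langle-\Delta y,g\rangle\ge0$ [3, Lemma 2]. Thus $\|g\|_2^2\le\langle\xi,g\rangle\le\langle u,g\rangle$, and
$$\|\xi1_G\|_2\le M|G|^{1/2}+\|\bar u1_G\|_2+\|v\|_2\le C\|v\|_2$$
by (2.9) with $b=\bar u$. This proves the first assertion. The second follows from it and (2.9), since $|G|\to0$. ∎

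On a small cube we use the norm $[h]_j^2:=\int_{U_j}(|\nabla h|^2+r_j^{-2}h^2)$. Let $\ell_j$ be the Taylor polynomial of $\phi$ at $\bar y(\omega_j)$, of degree $0$ if $\beta\le1$ and of degree $1$ if $\beta>1$. Its slope $\lambda_j$ is bounded.

Let $\psi_j$ be the continuous function equal to $\phi-\ell_j$ on the $r_j^2$-neighborhood of $\bar y(U_j)$, and constant on each side of this interval. Write $\eta_j$ and $E_j$ for $\eta[w]$ and $E[w]$ computed with $\psi_j$. On $U_j$ we have
$$\mu=\lambda_j\,d\omega+\mu_{\psi_j},\qquad\xi-\bar\xi=\lambda_jw+\eta_j+\sigma_j,\qquad\sigma_j:=\xi-\ell_j(y)-\psi_j(y).\tag{2.10}$$

**Lemma 2.3** *On a small cube, for $h\in H^1(U_j)$,*
$$\int_{U_j}|\eta_jh|\le Cr_j^{2\beta}[w]_j[h]_j,\qquad\int_{U_j}|E_j|\le Cr_j^{2\beta}[w]_j^2,\tag{2.11}$$
$$|\sigma_j|\le C\min\big\{r_j^{2\beta-4}w^2,\ (1+r_j^{2\beta-2})|w|\big\}+C\gamma.\tag{2.12}$$
*Moreover, for $h\in H_0^1(\Omega)$ and $J$ large,*
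$$\sum_{j>J}\int\chi_jh^2d\mu\le\varepsilon_J\|\nabla h\|_2^2,\qquad\sum_{j>J}\int\chi_j|\xi-\bar\xi||h|\le\varepsilon_J\|\nabla w\|_2\|\nabla h\|_2+C\int\gamma|h|.\tag{2.13}$$

**Proof.** The interval on which $\psi_j$ varies has length at most $Cr_j^2$. So the total variation and the supremum norm of $\psi_j$ are at most $Cr_j^{2\beta}$; for $\beta\le1$ this uses the monotonicity of $\phi$. By (2.4), $|h|_{U_j}^2\le Cr_j[h]_j^2$. As $m_0\ge r_j/C$, Lemma 2.1(i) gives (2.11).

The function $\sigma_j$ vanishes where $|w|\le r_j^2$. It is bounded by $C|w|^\beta$ where $r_j^2<|w|\le\delta$, and by $C\gamma$ on $G$. This gives (2.12).

Put $A_j(h)^2:=\|h\|^2_{L^2(U_j)}+r_j^{2\beta}[h]_j^2$. By (2.10)–(2.12) and Lemma 2.1(i), the $j$-th terms of the two sums in (2.13) are bounded respectively by
$$CA_j(h)^2\qquad\text{and}\qquad CA_j(w)A_j(h)+C\int\chi_j\gamma|h|.$$
By (2.8) and the bounded overlap,
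$$\sum_{j>J}A_j(h)^2\le C\sup_{j>J}r_j^{2\beta}\,\|\nabla h\|_2^2+C\int\Theta_JW^{1/2}h^2 .$$
Since $2\kappa\ge\max(2,n/2)$, the last integral is at most $C\|\Theta_JW^{1/2}\|_{2\kappa}\|\nabla h\|_2^2$. Dominated convergence completes the proof. ∎

Lemmas 2.1(i) and 2.3 show that $\int h^2d\mu\le C\|\nabla h\|_2^2$ on $C_c^\infty(\Omega)$. Hence elements of $H_0^1(\Omega)$ have a trace in $L^2(\mu)$. On a monotone cube the trace is given by the representative that is continuous on almost every segment. It therefore commutes with truncations.

### 2.2 Expansion of the cost

For $v\in L^2(\Omega)$, the *linearized state* $z_v\in H_0^1(\Omega)$ is the unique solution of
$$\int\nabla z_v\cdot\nabla h+\int z_vh\,d\mu=\int vh\qquad\text{for all }h\in H_0^1(\Omega).\tag{2.14}$$
The map $v\mapsto z_v$ is compact from $L^2$ to $H_0^1$. The *adjoint state* is $\bar p:=z_{\bar y-\bar\tau}$.

We shall consider sequences
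$$u_k=\bar u+t_kv_k,\qquad t_k\to0^+,\qquad v_k\rightharpoonup v\ \text{ in }L^2(\Omega).\tag{2.15}$$
For such a sequence, $v$ denotes the weak limit, $w_k,\xi_k,G_k,\gamma_k$ are the objects associated with $u_k$, and $z_k:=w_k/t_k$.

**Lemma 2.4** *Under (2.15), $z_k\to z_v$ strongly in $H_0^1(\Omega)$. Consequently $F$ is Fréchet differentiable at $\bar u$ on $L^2(\Omega)$, with $F'(\bar u)=\bar p+N\bar u$.*

**Proof.** By (2.2) we may assume that $z_k\rightharpoonup z$ in $H_0^1$. We claim that whenever $h_k\rightharpoonup h$ in $H_0^1$,
$$t_k^{-1}\int(\xi_k-\bar\xi)h_k\to\int zh\,d\mu.\tag{2.16}$$
By Lemma 2.2, $t_k^{-1}\int\gamma_k|h_k|\le C\|h_k1_{G_k}\|_2\to0$. In view of (2.13), it suffices to prove (2.16) with a fixed factor $\chi_j$ on both sides.

On a ball of type (S), $t_k^{-1}(\xi_k-\bar\xi)(1-1_{G_k})$ converges in measure to $\phi'(\bar y)z$ and is bounded by $C|z_k|$, so it converges in $L^2$. On $G_k$ we have $|\xi_k-\bar\xi|\le C\gamma_k$. On a cube, we use $|\xi_k-\tilde\xi_k|\le\gamma_k$ and Lemma 2.1(ii) with $\psi=\tilde\phi$. This proves the claim.

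Now pass to the limit in
$$\int\nabla z_k\cdot\nabla h_k+t_k^{-1}\int(\xi_k-\bar\xi)h_k=\int v_kh_k .$$
The choice $h_k=h$ gives $z=z_v$. The choice $h_k=z_k$ gives $\|\nabla z_k\|_2\to\|\nabla z_v\|_2$. As bounded sequences in $L^2$ have weakly convergent subsequences, the state is Fréchet differentiable at $\bar u$. Finally, $\langle\bar y-\bar\tau,z_v\rangle=\langle\bar p,v\rangle$ by symmetry of (2.14). ∎

If $\phi$ jumps, neither $\bar p$ nor $\partial_e\bar y$ need be $C^1$. However, their quotient is.

**Lemma 2.5** *We have $\bar p\in L^{2\kappa}(\Omega)$, and $\bar p$ is bounded near points of type (T) or (C). If $\chi_j$ is attached to a cube with direction $e$, then*
$$a_j:=\chi_j\,\bar p/\partial_e\bar y$$
*belongs to $C^1(\bar\Omega)$ and vanishes on $\partial\Omega$. For small cubes, $|a_j|\le Cr_j^{-1}$ and $|\nabla a_j|\le Cr_j^{-2}$.*

**Proof.** Step 1. Let $P=(-\Delta)^{-1}|\bar y-\bar\tau|$. Testing with $(\pm\bar p-P)_+$ and using $\mu\ge0$, we find $|\bar p|\le P$. Now $P\in W^{2,\max(2,n/4)}(\Omega)\subset L^{2\kappa}(\Omega)$, and $P$ is locally bounded wherever $\bar\tau$ is.

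Step 2. Let $U$ be a cube of type (T). Regularity statements in this step refer to compact subsets of $U\cap\bar\Omega$. By (2.5), $\int|h|\,d\mu\le C\|\nabla h\|_1$ for $h\in C_c^\infty(U\cap\Omega)$. Hence $\Delta\bar p=\bar p\mu-\bar y+\bar\tau$ is the divergence of a bounded field. It follows that $\bar p\in W^{1,r}$ for all $r<\infty$. The same is true of $m:=\partial_e\bar y$.

Differentiating the state equation and using (2.6), we obtain
$$\int\nabla m\cdot\nabla h+\int mh\,d\mu=-\int\bar u\,\partial_eh,\qquad h\in H_0^1(U\cap\Omega).$$
Given $\zeta\in C_c^\infty(U\cap\Omega)$, take $h=\bar p\zeta$ here and $h=m\zeta$ in the adjoint equation. On subtracting, the integrals against $\mu$ cancel. So $\pi:=\bar p/m$ is a weak solution of
$$-\operatorname{div}(m^2\nabla\pi)=(\bar y-\bar\tau)m+\bar u\,\partial_e\bar p-\partial_e(\bar u\bar p),\qquad\pi=0\text{ on }U\cap\partial\Omega .$$
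The functions $m^2\geq m_0^2$ and $\bar u\bar p$ are Hölder continuous, and the first two terms on the right lie in $L^r$ for all $r<\infty$. The interior and boundary $C^{1,\alpha}$ estimates for equations in divergence form [12, Section 8.11] give $\pi\in C^1$.

Step 3. Let $U_j$ be a small cube and $\beta'=\min(\beta,1)$. On the intersection of $U_j$ with a ball of radius $\rho$, the oscillation of $\bar y$ is at most $Cr_j\rho$. By (2.5), the $\mu$-measure of this intersection is at most $C\rho^{n-1}r_j^{-1}(r_j\rho)^{\beta'}$.

Therefore $\hat p(x):=\bar p(\omega_j+r_jx)$ is bounded on $B(0,2)$, and $|\Delta\hat p|$ gives mass at most $C\rho^{n-1+\beta'}$ to balls of radius $\rho\le4$. The part of the integral of the kernel $|x-x'|^{1-n}$ coming from $|x-x'|<\rho$ is then $O(\rho^{\beta'})$, uniformly in $x$ and $j$. So the Newtonian potential of $\Delta\hat p$ is $C^1$ with uniformly bounded norm on $B(0,2)$. It differs from $\hat p$ by a bounded harmonic function.

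Thus $\bar p$ is $C^1$ on $B(\omega_j,r_j)$, with $|\nabla\bar p|\le C/r_j$. The bounds on $a_j$ follow, since $\partial_e\bar y\ge r_j/C$ and $D^2\bar y$ is continuous and bounded. ∎

We can now define the second order form. Write $z=z_v$. For a ball of type (S), put
$$q_j(v):=-\int\chi_j\,\bar p\,\phi''(\bar y)\,z^2 .$$
For a cube with direction $e$, put
$$q_j(v):=\int z^2\,\partial_ea_j\,d\mu+\int\Big(2a_j\,v\,\partial_ez+|\nabla z|^2\,\partial_ea_j-2\,\partial_ez\,\nabla a_j\cdot\nabla z\Big).\tag{2.17}$$
Finally, set
$$Q(v):=\|z_v\|_2^2+\sum_jq_j(v),\qquad F''(\bar u)(v,v):=N\|v\|_2^2+Q(v).\tag{2.18}$$
The sum can be taken finite if every point is of type (S) or (T).

**Theorem 2.1** *Let $\bar u$ be regular. The series in (2.18) converges absolutely, uniformly on bounded subsets of $L^2(\Omega)$, and $Q$ is a weakly sequentially continuous quadratic form. Under (2.15),*
$$F(u_k)=F(\bar u)+t_kF'(\bar u)v_k+\frac{t_k^2}2\Big(N\|v_k\|_2^2+Q(v)\Big)+o(t_k^2).\tag{2.19}$$
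*In particular,*
$$F(\bar u+v)=F(\bar u)+F'(\bar u)v+\tfrac12F''(\bar u)(v,v)+o(\|v\|_2^2)\qquad\text{as }\|v\|_2\to0,$$
*and $Q$ does not depend on the partition of unity.*

**Proof.** Step 1. Testing the adjoint equation with $w$, and the equation of $w$ with $\bar p$, gives the identity
$$F(u)-F(\bar u)=F'(\bar u)v+\frac N2\|v\|_2^2+\frac12\|w\|_2^2+\sum_jR_j(u),\tag{2.20}$$
where
$$R_j(u):=\int\chi_j\bar p\,w\,d\mu-\int\chi_j\bar p\,(\xi-\bar\xi).$$
We shall also use Rellich's identity. If $O$ is a bounded $C^2$ open set, $g\in H^2(O)$, and $a\in C^1(\bar O)$ vanishes on $\partial O$, then two integrations by parts give
$$\int_Oa\,\partial_eg\,\Delta g=\int_O\Big(\tfrac12|\nabla g|^2\partial_ea-\partial_eg\,\nabla a\cdot\nabla g\Big).\tag{2.21}$$

Step 2. We prove that $t_k^{-2}R_j(u_k)\to\frac12q_j(v)$ for fixed $j$.

For a ball of type (S),
$$R_j(u_k)=-\int\chi_j\bar p\,\big(\xi_k-\bar\xi-\phi'(\bar y)w_k\big).$$
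The contribution of $G_k$ is at most $C\int|\bar p|\gamma_k=o(t_k^2)$, by Lemmas 2.2 and 2.5. Outside $G_k$, the integrand divided by $t_k^2$ converges in measure to $\frac12\chi_j\bar p\,\phi''(\bar y)z_v^2$ and is bounded by $C|\bar p|z_k^2$. These bounds are uniformly integrable by (2.3), and the limit follows.

For a cube, apply Lemma 2.1(iii) with $\psi=\tilde\phi$ and $a=a_j$, extended across $\partial\Omega$ if necessary. We have $a_j\partial_e\bar y=\chi_j\bar p$ and
$$\eta[w_k]=\tilde\xi_k-\bar\xi=t_kv_k+\Delta w_k-(\xi_k-\tilde\xi_k).$$
Hence
$$R_j(u_k)=\int E[w_k]\,\partial_ea_j+t_k^2\int a_j(v_k+\Delta z_k)\,\partial_ez_k-\int(\xi_k-\tilde\xi_k)(a_j\partial_ew_k+\chi_j\bar p).$$
The last integral is bounded by $Ct_k\|\gamma_k\|_2\|1_{G_k}\nabla z_k\|_2+\int|\bar p|\gamma_k$, which is $o(t_k^2)$ by Lemmas 2.2 and 2.4. Lemma 2.1(ii) applies to the first integral. For the second we use (2.21) and the strong convergence of $z_k$ in $H^1_0$. The resulting limit is $\frac12q_j(v)$.

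Step 3. We estimate $R_j(u)$ on a small cube, uniformly in $j$. Write $r=r_j$. By (2.10) and Lemma 2.1(iii) with $\psi=\psi_j$,
$$R_j(u)=\int E_j\,\partial_ea_j+\int a_j\eta_j\,\partial_ew-\int\chi_j\bar p\,\sigma_j.\tag{2.22}$$
Set
$$D_j^2:=\int_{U_j^*}(v^2+\gamma^2+r^{-4}w^2).$$
Monotonicity gives $-w\Delta w\le vw$, so Caccioppoli's inequality yields $[w]_j\le CrD_j$. By (2.11) and Lemma 2.5, the first term of (2.22) is at most $Cr^{2\beta}D_j^2$ in absolute value. By (2.12), the third is at most $Cr^{2\beta}D_j^2+C\int_{U_j}\gamma$.

For the second term, let $w_1\in H^2\cap H_0^1(B(\omega_j,2r))$ solve $\Delta w_1=\eta_j$, and put $w_0=w-w_1$. Norms in the rest of this step are $L^2$ norms on this ball. By (2.11) with $h=w_1$ and Poincaré's inequality,
$$\|\nabla w_1\|\le Cr^{2\beta}[w]_j\le Cr^{2\beta+1}D_j .$$
Then (2.21) gives
$$\Big|\int a_j\eta_j\,\partial_ew_1\Big|\le Cr^{-2}\|\nabla w_1\|^2\le Cr^{4\beta}D_j^2 .$$
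Next, $\Delta w_0=\lambda_jw+\sigma_j-v$, so $\|\Delta w_0\|\le CD_j$ by (2.12). Also $\|\nabla w_0\|\le CrD_j$. By the interior $H^2$ estimate, the $L^2$ norm of the Hessian of $w_0$ on $B(\omega_j,r)$ is at most $CD_j$. Thus $\|\nabla(a_j\partial_ew_0)\|\le Cr^{-1}D_j$, and
$$\Big|\int a_j\eta_j\,\partial_ew_0\Big|=\Big|\int\nabla w_1\cdot\nabla(a_j\partial_ew_0)\Big|\le Cr^{2\beta}D_j^2 .$$
We have shown that
$$|R_j(u)|\le Cr_j^{2\beta}D_j^2+C\int_{U_j}\gamma .$$

Step 4. Sum this inequality over $j>J$. By (2.8), (2.3) and Lemma 2.2,
$$\begin{aligned}\sum_{j>J}|R_j(u)|&\le C\sup_{j>J}r_j^{2\beta}\,\big(\|v\|_2^2+\|\gamma\|_2^2\big)+C\int\Theta_JWw^2+C\int\gamma\\&\le\varepsilon_J\|v\|_2^2+o(\|v\|_2^2).\end{aligned}\tag{2.23}$$
Apply this to $\bar u+t_kv$, with $v$ fixed. Step 2 and Fatou's lemma give $\sum_{j>J}|q_j(v)|\le2\varepsilon_J\|v\|_2^2$, which proves the convergence of the series.

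Each $q_j$ is weakly sequentially continuous, because $v\mapsto z_v$ is compact into $H^1_0$ and $\bar p\in L^{2\kappa}$. So is $Q$. Finally, (2.19) follows from (2.20), Step 2 and (2.23), on letting $k\to\infty$ and then $J\to\infty$. The last assertions follow by weak compactness of the unit ball. ∎

### 2.3 Second order necessary and sufficient conditions

Let $\bar u\in K$. Let $\mathcal R_K(\bar u)=\mathbb R_+(K-\bar u)$ be the cone of feasible directions, $T_K(\bar u)$ its closure in $L^2(\Omega)$, and $N_K(\bar u)$ the normal cone. The *first order condition* and the *critical cone* are
$$F'(\bar u)+N_K(\bar u)\ni0,\qquad C(\bar u):=\{v\in T_K(\bar u):F'(\bar u)v=0\}.\tag{2.24}$$

**Definition 2.2** *The set $K$ is polyhedric [13, 16] if, for all $u\in K$ and $u^*\in N_K(u)$, the cone $\mathcal R_K(u)\cap(u^*)^\perp$ is dense in $T_K(u)\cap(u^*)^\perp$.*

The standard example is $K_{a,b}=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}$, with $-\infty\le a<b\le+\infty$.

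**Theorem 2.2** *Let $\bar u$ be a regular local solution of $(P_{\bar\tau})$ in $L^2(\Omega)$. Then the first order condition holds. If $K$ is polyhedric, then $F''(\bar u)(v,v)\ge0$ for all $v\in C(\bar u)$.*

**Proof.** The first assertion follows from Lemma 2.4. For $v\in\mathcal R_K(\bar u)\cap C(\bar u)$, the inequality follows from (2.19) with $v_k=v$. It extends to $C(\bar u)$ by density and continuity. ∎

Our main result is the following.

**Theorem 2.3** *Let $K$ be polyhedric, and let $\bar u\in K$ be a regular control satisfying the first order condition. The following statements are equivalent.*

(a) *There exist $\alpha,\varepsilon>0$ such that $F(u)\ge F(\bar u)+\alpha\|u-\bar u\|_2^2$ for all $u\in K$ with $\|y_u-\bar y\|_1\le\varepsilon$.*

(b) *There exist $\alpha,\varepsilon>0$ such that the same inequality holds for all $u\in K$ with $\|u-\bar u\|_2\le\varepsilon$.*

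(c) *There exists $\alpha>0$ such that $F''(\bar u)(v,v)\ge\alpha\|v\|_2^2$ for all $v\in C(\bar u)$.*

(d) *$F''(\bar u)(v,v)>0$ for all $v\in C(\bar u)\setminus\{0\}$.*

*The implication* (d) ⇒ (a) *does not require polyhedricity.*

**Proof.** By (2.2), (a) implies (b). The argument of Theorem 2.2 shows that (b) implies (c), and (c) clearly implies (d).

Assume that (d) holds and (a) fails. Then there are $u_k\in K$ such that $y_{u_k}\to\bar y$ in $L^1$ and
$$F(u_k)<F(\bar u)+k^{-1}\|u_k-\bar u\|_2^2.\tag{2.25}$$
Since $N>0$, the sequence is bounded in $L^2$. Any weak limit point $\tilde u$ has state $\bar y$, so $\tilde u+\Delta\bar y\in\phi(\bar y)$ a.e. But $\phi(\bar y)$ is single valued a.e., because $\phi$ has countably many jumps and the level sets of $\bar y$ are null near points of type (T). Hence $\tilde u=\bar u$, and $u_k\rightharpoonup\bar u$. Now (2.25) gives $\limsup\|u_k\|_2\le\|\bar u\|_2$, so the convergence is strong.

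Write $u_k=\bar u+t_kv_k$ with $\|v_k\|_2=1$. Along a subsequence, $v_k\rightharpoonup v\in T_K(\bar u)$. By (2.19) and (2.25),
$$2t_k^{-1}F'(\bar u)v_k+N+Q(v)\le o(1).$$
Since $F'(\bar u)v_k\ge0$, we get $F'(\bar u)v=0$ and $N+Q(v)\le0$. The latter inequality shows that $v\ne0$ and, as $\|v\|_2\le1$, that $F''(\bar u)(v,v)\le0$. This contradicts (d). ∎

We conclude the section with comments on the scope of these results.

If $\phi$ is $C^2$, every point is of type (S), and (2.18) is the usual Hessian. For $n\le3$ we recover [2, Theorem 2.3]. For $4\le n\le8$, the only hypotheses on $\bar u$ and $\bar\tau$ are those of [2], namely $\bar u\in L^s$ and $\bar\tau\in L^2$, and growth holds without the $L^s$ neighborhood of [2, Theorem 2.4]. The same is true for $n\geq9$ when $\bar\tau\in L^{n/4}$. Polyhedricity and critical directions are understood here in $L^2$.

Near a nondegenerate critical point, $|\nabla\bar y|$ is comparable to the distance to that point. The integrability condition in (C) then means $\beta>2-n/2$ if $n\le3$, and holds for every $\beta>0$ if $n\ge4$. Suppose for instance that $\bar u$ is Hölder continuous, $\bar\tau$ is bounded, and all critical points of $\bar y$ are interior and nondegenerate. Then Theorem 2.3 applies to any maximal monotone graph with domain $\mathbb R$ that has this regularity near the finitely many critical values.

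Jumps produce terms containing derivatives of $z_v$. Let $n=1$, and let $\phi$ have a jump of height $h$ at $\bar y(\omega_0)$, where $\omega_0\in\Omega$ is of type (T), and be constant on each side of it. Integration by parts in (2.17) shows that $\omega_0$ contributes $h/|\bar y'(\omega_0)|$ times the mean of the two one-sided limits of $(\bar p\,z_v^2/\bar y')'$.

For local solutions over $K_{a,b}$, it is enough in (T) to assume that $\bar u$ is bounded near $\omega_0$. This suffices for Lemma 2.4 and for the $W^{1,r}$ regularity of $\bar p$. The first order condition $\bar u=\max(a,\min(-\bar p/N,b))$ then gives Hölder continuity.

The theory does not cover states that are constant, on a set of positive measure, at a level near which $\phi$ is not $C^2$. In particular, it does not cover obstacle problems with a nonempty contact set.

## 3 Sensitivity analysis

We now perturb the target. Only the limiting control has to be regular; the perturbed targets and solutions are merely in $L^2(\Omega)$. For a regular $\bar u$ and $d\in L^2(\Omega)$, consider the subproblem
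$$(SP)\qquad\operatorname*{Min}_{v\in C(\bar u)}\ \mathcal G(v):=F''(\bar u)(v,v)-2\langle z_v,d\rangle+\|d\|_2^2 .$$

**Theorem 3.1** *Let $\tau_k\to\bar\tau$ in $L^2(\Omega)$ and $u_k\in S(P_{\tau_k})$. Then a subsequence converges strongly in $L^2(\Omega)$ to some $\bar u\in S(P_{\bar\tau})$. Assume that $\bar u$ is regular and satisfies condition* (d) *of Theorem 2.3. Along this subsequence:*

(i) *$\|u_k-\bar u\|_2=O(\|\tau_k-\bar\tau\|_2)$.*

(ii) *If $K$ is polyhedric and $\tau_k=\bar\tau+t_kd$ with $t_k\to0^+$, then*
$$\operatorname{val}(\tau_k)=\operatorname{val}(\bar\tau)+t_k\langle\bar\tau-\bar y,d\rangle+\frac{t_k^2}2\operatorname{val}(SP)+o(t_k^2).\tag{3.1}$$
*Moreover, $(u_k-\bar u)/t_k$ is relatively compact in $L^2(\Omega)$, and its limit points solve $(SP)$.*

**Proof.** The sequence $(u_k)$ is bounded, so we may assume that $u_k\rightharpoonup\bar u\in K$. For every $u\in K$,
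$$F(\bar u)\le\liminf F(u_k,\tau_k)\le\limsup F(u_k,\tau_k)\le F(u).$$
Thus $\bar u$ is optimal. Taking $u=\bar u$ gives $\|u_k\|_2\to\|\bar u\|_2$, hence strong convergence.

(i) By Theorem 2.3 and the inequality $F(u_k,\tau_k)\le F(\bar u,\tau_k)$, for large $k$,
$$\alpha\|u_k-\bar u\|_2^2\le F(u_k)-F(\bar u)\le\langle y_{u_k}-\bar y,\tau_k-\bar\tau\rangle\le C\|u_k-\bar u\|_2\|\tau_k-\bar\tau\|_2 .$$

(ii) The control $u_k$ minimizes over $K$ the function
$$H_k(u):=2t_k^{-2}\big(F(u,\tau_k)-F(\bar u)-t_k\langle\bar\tau-\bar y,d\rangle\big).$$
Whenever $v_k\rightharpoonup v$, Lemma 2.4 and (2.19) give
$$H_k(\bar u+t_kv_k)=2t_k^{-1}F'(\bar u)v_k+N\big(\|v_k\|_2^2-\|v\|_2^2\big)+\mathcal G(v)+o(1).\tag{3.2}$$
Taking $v_k=v\in\mathcal R_K(\bar u)\cap C(\bar u)$ and using polyhedricity, we obtain
$$\limsup H_k(u_k)\le\operatorname{val}(SP)\le\|d\|_2^2 .$$

Now take $v_k=(u_k-\bar u)/t_k$, which is bounded by (i), and consider any subsequence with a weak limit $v$. By (3.2), $0\le F'(\bar u)v_k\le Ct_k$, so $v\in C(\bar u)$. Along this subsequence,
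$$\operatorname{val}(SP)\le\mathcal G(v)\le\liminf H_k(u_k)\le\limsup H_k(u_k)\le\operatorname{val}(SP).$$
Hence $v$ solves $(SP)$, and (3.2) forces $\|v_k\|_2\to\|v\|_2$. As the subsequence was arbitrary, both assertions follow. ∎

**Remark.** The argument follows that of [2, Theorem 3.1], with Theorem 2.1 in place of the smoothness of the cost. The hypothesis made there for $n>3$, that $K$ is bounded in $L^s$, is not needed.

Let $\bar u$ be a regular local solution satisfying (d). The same proof applies after intersecting $K$ with a small closed $L^2$ ball around $\bar u$. If $K$ is polyhedric and $(SP)$ has a unique solution, that solution is the directional derivative of the localized optimal controls.

## 4 Sharpness of the hypotheses

In both examples below, $\phi'(\bar y)$ and $\phi''(\bar y)$ vanish, except possibly at one point where they need not exist. The optimality conditions of section 2 then read
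$$-\Delta\bar p=\bar y-\bar\tau,\qquad\bar p+N\bar u+N_K(\bar u)\ni0,\tag{4.1}$$
with $\bar p\in H^1_0(\Omega)$. The second order form is $N\|v\|_2^2+\|(-\Delta)^{-1}v\|_2^2$, which is coercive on all of $L^2(\Omega)$.

We first show that two norms are needed from dimension 9 on.

**Theorem 4.1** *Let $n\ge9$ and $2\le q<n/4$. There exist an odd integer $m\ge3$ and a target $\bar\tau\in L^q(\Omega)$ such that, for $\phi(y)=y^m$ and $K=K_{0,\infty}$, the control $\bar u=0$ satisfies (4.1) but is not a local solution in $L^2(\Omega)$. It satisfies the quadratic growth inequality in a neighborhood in $L^s(\Omega)$, for every $s>n/2$.*

**Proof.** Choose $m$ so large that $\sigma:=2m/(m-1)\in(2,3]$ satisfies $(\sigma+2)q<n$. Let $f,g\in C_c^\infty(B(0,1))$ be nonnegative and nonzero, with disjoint supports. Let $Y$ solve $-\Delta Y+Y^m=f$ in $B(0,1)$ with zero boundary values. By the strong maximum principle, $Y>0$.

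Take disjoint balls $B(\omega_j,r_j)\subset\Omega$ with $r_j\le2^{-j}$, and set
$$\bar p:=\sum_jj\,r_j^{-\sigma}g\Big(\frac{\cdot-\omega_j}{r_j}\Big),\qquad\bar\tau:=\Delta\bar p,\qquad u_j:=r_j^{-\sigma}f\Big(\frac{\cdot-\omega_j}{r_j}\Big).$$
The series converges in $W_0^{2,q}(\Omega)$ because $n/q>\sigma+2$. Since $\bar y=0$ and $\bar p\ge0$, (4.1) holds. For every control $u$,
$$F(u)-F(0)=\int\bar p\,(u-y_u^m)+\tfrac12\|y_u\|_2^2+\tfrac N2\|u\|_2^2.\tag{4.2}$$

We have $(2-\sigma)m=-\sigma$. By comparison, $y_{u_j}\ge0$ in $\Omega$ and $y_{u_j}\ge r_j^{2-\sigma}Y((\cdot-\omega_j)/r_j)$ in $B(\omega_j,r_j)$. Also $\bar p\,u_j=0$, and $\|u_j\|_2^2=Cr_j^{n-2\sigma}\to0$. Hence
$$F(u_j)-F(0)\le r_j^{n-2\sigma}\Big(C-j\int gY^m\Big)<0\qquad\text{for large }j.$$

On the other hand, $\bar p\in L^{n/4}(\Omega)$ because $\sigma<4$, and $\|y_u\|_\infty\le C\|u\|_s$ by (2.2). For $u\in K$, (4.2) and (2.3) give
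$$F(u)-F(0)\ge\big(N/2-C\|u\|_s^{m-2}\big)\|u\|_2^2 .$$
This proves the last assertion. ∎

We next consider the smoothness of $\phi$ at a critical value.

**Theorem 4.2** *Let $n\le3$ and $0<\beta\le2-n/2$. Let $\Omega$ be the unit ball and $K=L^2(\Omega)$. There exist a nondecreasing function $\phi$, locally of class $C^\beta$, and polynomials $\bar u,\bar\tau$ with the following properties. The origin is a nondegenerate critical point of $\bar y$. Every other point is of type (S), with $\phi'(\bar y)=\phi''(\bar y)=0$. Conditions (4.1) hold, but $\bar u$ is not a local solution in $L^2(\Omega)$.*

**Proof.** For $\Lambda>0$, let
$$\phi(y)=\Lambda(y-1)_+^\beta-(3n+4),\qquad\bar u=2(n+2)(|\omega|^2-1).$$
The state is $\bar y=1-\frac12(|\omega|^2+|\omega|^4)$. Put $\bar p=-N\bar u\ge0$ and $\bar\tau=\bar y+\Delta\bar p$. Then (4.1) holds, and for every control $u$,
$$F(u)-F(\bar u)=\tfrac12\|y_u-\bar y\|_2^2+\tfrac N2\|u-\bar u\|_2^2-\Lambda\int\bar p\,(y_u-1)_+^\beta .$$

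For $0<t<1$, the function $y_t=(1+t)\bar y$ is the state of
$$u_t=\bar u-t\Delta\bar y+\Lambda(y_t-1)_+^\beta .$$
The function $(y_t-1)_+$ is at most $t$, vanishes for $|\omega|^2\ge2t$, and is at least $t/2$ for $|\omega|^2\le t/4$. Thus $u_t\to\bar u$ uniformly, and
$$F(u_t)-F(\bar u)\le Ct^2+C\Lambda^2t^{2\beta+n/2}-c\Lambda t^{\beta+n/2},$$
with $c,C>0$ independent of $t$ and $\Lambda$. Choose $\Lambda>C/c$. Since $\beta+n/2\le2$, the right-hand side is negative for small $t$. ∎
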